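\documentclass[prl,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\av}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Compositional Phase of Random Restricted Boltzmann Machines without Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tubiana and Monasson predicted with the replica method that a random Restricted Boltzmann Machine with rectified linear hidden units and a small fraction $p$ of nonzero weights can combine of the order of $1/p$ features in each configuration, whatever the relative size of its hidden layer. We give a short proof. The threshold of the hidden units is an $L_1$ penalty, which absorbs the fluctuations due to the disorder and leaves a variational problem for a single visible unit. At large threshold we obtain the compositional phase for all visible fields $0<|g|<p/4$, and show that this range cannot be enlarged. On a subinterval we also determine the number and the magnetization of the active units. The replica-symmetric energy at finite threshold is neither used nor claimed to be exact.
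\end{abstract}
\maketitle

A generative model can produce many different samples from a small set of features if it is able to use several of them at once. Restricted Boltzmann Machines (RBM), two-layer networks whose visible units carry the data and whose hidden units detect features, are observed to work in this way after training. To explain why, Tubiana and Monasson \cite{TM} introduced an ensemble of RBM with sparse random weights. Their main conclusion is that suitable fields and thresholds make a {\em compositional} phase, with many strongly activated hidden units, prevail over states that retrieve one feature or none. They reached it through a replica-symmetric saddle point over six order parameters, taking all strong activations equal. Our aim is to prove this conclusion directly, with no assumption on the form of the equilibrium states.

The machine has $N$ visible units $v_i\in\{0,1\}$ and $M$ rectified linear hidden units $h_\mu\ge0$, with energy
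\begin{equation}\label{energy}
E[{\bf v},{\bf h}]=-\sum_{i,\mu}w_{i\mu}v_ih_\mu-g\sum_iv_i+\sum_\mu\Big(\frac{h_\mu^2}2+\theta h_\mu\Big).
\end{equation}
As in \cite{TM}, $w_{i\mu}=\xi_{i\mu}/\sqrt N$, where the $\xi_{i\mu}\in\{-1,0,1\}$ are independent, symmetric, and nonzero with probability $p_i=p\lambda_i$. The ratios $\lambda_i$ lie in $[0,\Lambda]$, with $p\Lambda\le1$, have average $1$, and their empirical distribution converges to the law of a variable $\lambda$. Homogeneous sparsity is the case $\lambda=1$. All constants may depend on $\Lambda$ and on the law of $\lambda$. We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$ and all other parameters fixed; `w.h.p.' means with probability tending to $1$ in this limit. We write
\begin{equation}
g=\tilde g\,p,\qquad \gamma=|\tilde g|,\qquad \theta=\tilde\theta\sqrt p\ge0,\qquad
\kappa=2\sqrt{\alpha\,\av(Z-\tilde\theta/2)_+^2}\le\sqrt{2\alpha}\;e^{-\tilde\theta^2/16},
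\end{equation}
where $Z$ is a standard Gaussian variable. The number $\kappa$ will measure the crosstalk between hidden units. For any $\alpha$ it can be made as small as desired, and a threshold $\tilde\theta$ growing like $\sqrt{\log\alpha}$ is enough. The observables of \cite{TM} are the normalized magnetizations $\tilde m_\mu=2h_\mu/(p\sqrt N)$ and the participation ratio $\hat L=(\sum_\mu h_\mu^3)^2/\sum_\mu h_\mu^6$, which counts strongly activated units. We also use the activity $\bar v=\frac1N\sum_iv_i$.

Let $W_t$ be the continuous-time simple random walk on $\mathbb Z$, started at $0$ with total jump rate $1$, and let $P_k(t)=\pr(W_t=k)$. Define
\begin{equation}\label{el}
\tilde m(\ell)=\av\big[\lambda\,(P_0+P_1)(\lambda\ell)\big],\qquad
q(\ell)=\tfrac12\av\big[1-P_0(\lambda\ell)\big],\qquad
e_\ell=\gamma\,q(\ell)-\frac\ell8\,\tilde m(\ell)^2 .
\end{equation}
For $0<\gamma<\frac14$, the function $e_\ell$ decreases strictly from $e_0=0$ until the unique root $\ell^*>0$ of
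\begin{equation}\label{lstar}
\tilde m(\ell^*)=4\gamma ,
\end{equation}
and increases strictly afterwards (Supplemental Material, Section II.A).

We prove the three statements below. Each asserts the existence of a constant $c>0$, independent of $\alpha$, such that its conclusion holds w.h.p.\ whenever $p<c$ and $\kappa<c$. The conclusions apply to all ground states of $E$. They also apply to a sample from the Gibbs distribution $\propto e^{-E/T}$ for $T\le\tau_0\,p$, where $\tau_0=\tau_0(\alpha,\tilde\theta,c)>0$ does not depend on $p$.

{\bf (a)} {\em Compositional phase.} Let $0<\gamma<\frac14$. There are $\Delta>0$ and $c>0$, depending on $\gamma$, such that the number $L$ of hidden units with $\tilde m_\mu>\Delta$, the participation ratio and the activity obey
\begin{equation}
\frac cp\le L,\ \hat L\le\frac1{c\,p},\qquad c\le\bar v\le1-c .
\end{equation}

{\bf (b)} {\em Selection of the index.} There is $\gamma_1<\frac14$ with the following property. For $\gamma_1<\gamma<\frac14$ and $\eta>0$, with $c=c(\gamma,\eta)$, some set $A$ of hidden units satisfies
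\begin{equation}
\big|\,p|A|-\ell^*\big|\le\eta,\qquad p\sum_\mu\big(\tilde m_\mu-4\gamma\,\ind_{\mu\in A}\big)^2\le\eta .
\end{equation}
Moreover, $\min E/(pN)$ is within $\eta$ of $e_{\ell^*}-\tilde g_+$.

{\bf (c)} {\em Fields too strong or too weak.} Let $\eta>0$, with $c=c(\eta)$. If $\gamma\ge\frac14$ or $\gamma<c$, at most $\eta/p$ hidden units have $\tilde m_\mu>\eta$.

Statement (a) excludes both the ferromagnetic phase, where $pL\to0$, and the spin-glass phase, where $L=0$. Statement (b) gives the whole predicted picture, including the equality of the magnetizations, on an open interval of fields. We do not prove the replica-symmetric formula, Eq.~(2) of \cite{TM}, or the critical lines drawn from it at finite threshold. That formula rests on an Ansatz, whose analogue for the ground state of the Gaussian Hopfield model is not tight \cite{Stojnic}. Its role is played here by the two-sided bound (\ref{low}).

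We start by setting $h_\mu=p\sqrt N\,x_\mu$, so that $x_\mu=\tilde m_\mu/2$, and
\[
S_i=\sum_\mu\xi_{i\mu}x_\mu,\qquad \|x\|^2=p\sum_\mu x_\mu^2,\qquad R(x)=\tilde\theta\sqrt{\frac pN}\sum_\mu x_\mu .
\]
Minimizing $E$ amounts to maximizing
\begin{equation}\label{gain}
G({\bf v},x)=-\frac E{pN}-\tilde g_+=\frac1N\sum_iv_i(S_i+\tilde g)-\tilde g_+-\frac{\|x\|^2}2-R(x).
\end{equation}
Let $S=\sum_\mu\xi_\mu x_\mu$ be the input of a typical visible unit: given $\lambda$, the $\xi_\mu\in\{-1,0,1\}$ are independent, symmetric, and nonzero with probability $p\lambda$. Then $\av S^2=\|x\|^2$, and $\av(S+\tilde g)_+-\tilde g_+=\av(S-\gamma)_+$ by symmetry. We compare $G$ with
\begin{equation}\label{F}
F(x)=\av(S-\gamma)_+-\frac{\|x\|^2}2\ \le\ \frac{\|x\|\,(1-\|x\|)}2 ,
\end{equation}
and call $F^*$ the supremum of $F$ over finitely supported $x\ge0$. The main step is that, for any $\eps>\kappa$, w.h.p.
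\begin{equation}\label{key}
G({\bf v},x)\le F(x)+\eps\max(1,\|x\|)\qquad\text{for all }{\bf v}\text{ and all }x\ge0 .
\end{equation}

To prove (\ref{key}), put $f_i=(S_i+b)_+$ and $X=\sup\big\{\frac1N\sum_i(f_i-\av f_i)-R(x)\big\}$. In this paragraph suprema run over $x\ge0$, $\|x\|\le1$, $|b|\le\gamma$. Let $f_i'$ be independent copies of the $f_i$, and $s_i$ independent uniform signs. Then
\begin{align}
\av X&\le\av\sup\Big\{\frac1N\sum_is_i(f_i-f_i')-R\Big\}
\le\av\sup\Big\{\frac2N\sum_is_if_i-R\Big\}\nonumber\\
&\le\av\sup\Big\{\frac2N\sum_is_i(S_i+b)-R\Big\}
\le\frac{2\gamma}{\sqrt N}+\Big[\frac1N\sum_\mu\av(2z_\mu-\tilde\theta)_+^2\Big]^{1/2},\label{chain}
\end{align}
where $z_\mu=\sum_is_i\xi_{i\mu}/\sqrt{pN}$. The first inequality is Jensen's, combined with the symmetry of $f_i-f_i'$. The second splits the supremum into two halves with the same law. The third removes the positive parts one at a time: for any two functions $B,C$ of a parameter $k$,
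\begin{align*}
\sup(B+C_+)+\sup(B-C_+)&\le\sup_{k,k'}\big\{B(k)+B(k')+|C(k)-C(k')|\big\}\\
&=\sup(B+C)+\sup(B-C).
\end{align*}
The fourth is the Cauchy--Schwarz inequality applied to $\sqrt{p/N}\sum_\mu x_\mu(2z_\mu-\tilde\theta)$. The $z_\mu$ are identically distributed, have variance $1$ and tend in law to $Z$, so the right side of (\ref{chain}) tends to $\kappa$.

A convex $K$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8K^2}$ (Theorem 6.10 of \cite{BLM}). This applies to $X$, as a function of the $\xi_{i\mu}$, with $K=(pN)^{-1/2}$. Furthermore $\frac1N\sum_i\av f_i-\av(S+b)_+\to0$ uniformly in $(x,b)$, because the inputs for two ratios $\lambda,\lambda'$ can be coupled with mean square difference $|\lambda-\lambda'|\,\|x\|^2$. Hence w.h.p.\ $\frac1N\sum_if_i-R\le\av(S+b)_++\eps$ for all $(x,b)$ in the above range. Apply this to $(x,\tilde g)/\max(1,\|x\|)$, multiply by $\max(1,\|x\|)$, and use $v_i(S_i+\tilde g)\le(S_i+\tilde g)_+$. This proves (\ref{key}).

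From now on $\kappa<\eps\le\frac14$; in (a)--(c) we take $\eps=c$. Call a configuration {\em low-lying} if $G\ge\max G-\eps$ and all $x_\mu\le\frac12+\eps$. Ground states and Gibbs samples at $T\le\tau_0p$ are w.h.p.\ low-lying, by a volume estimate (Supplemental Material, Section I). For a fixed, finitely supported $x$ we have $R(x)\to0$, so $\max_{\bf v}G({\bf v},x)\to F(x)$ by the law of large numbers. Also $\max G\ge0$, as seen from $x=0$, while (\ref{F}) and (\ref{key}) give $G<-\frac12$ when $\|x\|>2$. Thus, w.h.p.,
\begin{equation}\label{low}
F^*-\eps\le\max G\le F^*+2\eps,\qquad\text{and}\qquad
\|x\|\le2,\quad F(x)\ge F^*-4\eps\quad\text{for all low-lying configurations.}
\end{equation}
This holds at every $p$. It remains to study $F$, in which $N$, $\alpha$ and $\theta$ no longer appear.

Consider first a given finite set $A$ of hidden units. Let $W=\sum_{\mu\in A}\xi_\mu$, let $W'$ be the same sum with one term removed, and put
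\[
\tilde m_A=\av\big[\lambda\,\ind_{W'\in\{0,1\}}\big],\qquad
e_A=\gamma\,\pr(W>0)-\frac{p|A|}8\,\tilde m_A^2,\qquad
a=\frac{\tilde m_A}2,\qquad y=x-a\ind_A ,
\]
with $\tilde m_\emptyset=1$. The average $\av[\xi_\mu\ind_{W>0}]$ is $pa$ for $\mu\in A$ and $0$ otherwise. Completing the square,
\begin{equation}\label{square}
F(x)\ \ge\ \av\big[(S-\gamma)\ind_{W>0}\big]-\frac{\|x\|^2}2\ =\ -e_A-\frac{\|y\|^2}2 .
\end{equation}
If $d=\min(\gamma,a-\gamma)>0$, the loss in this inequality is of fourth order in $y$. Indeed $S=aW+Y$ with $Y=\sum_\mu\xi_\mu y_\mu$, and $W$ is an integer, so
\[
(S-\gamma)_+-(S-\gamma)\ind_{W>0}\le(|Y|-d)_+\le\frac{27\,Y^4}{256\,d^3}.
\]
Since $\av Y^4\le p\sum_\mu y_\mu^4+3\Lambda\|y\|^4$, we get
\begin{equation}\label{local}
F(x)\le-e_A-\Big[\frac12-\frac{27}{256\,d^3}\Big(\max_\mu y_\mu^2+3\Lambda\|y\|^2\Big)\Big]\|y\|^2 .
\end{equation}

This already confirms a prediction of \cite{TM} at fixed $p$: raising $\theta$ lets a state with a prescribed number of magnetized units survive at any $\alpha$. Suppose $0<2\gamma<\tilde m_A$. As $y_\mu^2\le\|y\|^2/p$, (\ref{local}) gives $F\le-e_A-\rho^2/4$ on any small enough sphere $\|y\|=\rho$. By (\ref{key}), $G\le-e_A-\rho^2/4+O(\eps)$ on that sphere, whereas $\max_{\bf v}G\to-e_A$ at its centre. For small $\kappa$ the sphere therefore encloses a local minimum of $E$, protected by a barrier proportional to $N$.

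We now let $p$ be small and prove (a). If $p\to0$ and $p|A|\to\ell\in[0,\infty)$, the Poisson limit theorem gives $\tilde m_A\to\tilde m(\ell)$ and $e_A\to e_\ell$. Taking $y=0$ in (\ref{square}) yields
\begin{equation}\label{trial}
\liminf_{p\to0}F^*\ge-e_{\ell^*} .
\end{equation}
If instead all activations are weak, $S$ is nearly Gaussian given $\lambda$, and $F$ can hardly exceed
\begin{equation}
\Gamma=\max_{\sigma\ge0}\Big\{\av\big(\sigma\sqrt\lambda\,Z-\gamma\big)_+-\frac{\sigma^2}2\Big\}\ge0 .
\end{equation}
To quantify this we use the mean central limit theorem \cite{Goldstein}: for independent centred variables $X_\mu$ of total variance $s^2$ and any $1$-Lipschitz $f$, $|\av f(\sum_\mu X_\mu)-\av f(sZ)|\le s^{-2}\sum_\mu\av|X_\mu|^3$. Conditioning on $\lambda$, we obtain for $x\ne0$
\begin{equation}\label{clt}
F(x)\le\Gamma+\frac{\sum_\mu x_\mu^3}{\sum_\mu x_\mu^2}.
\end{equation}
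The competition between (\ref{trial}) and (\ref{clt}) is settled by a one-variable inequality (Supplemental Material, Section II.B),
\begin{equation}\label{pg}
\av\big(\sqrt t\,Z-\tfrac12\big)_+<\av\big(W_t-\tfrac12\big)_+=\frac t2(P_0+P_1)(t)-\frac{1-P_0(t)}4\qquad(t>0).
\end{equation}
Let $\sigma$ realize $\Gamma$. If $\sigma=0$ then $\Gamma=0<-e_{\ell^*}$. Otherwise set $\ell=\sigma^2/4\gamma^2$, take $t=\lambda\ell$ in (\ref{pg}), multiply by $2\gamma$ and average over $\lambda$:
\[
\Gamma<\gamma\ell\,\tilde m(\ell)-\gamma q(\ell)-2\gamma^2\ell=-e_\ell-\frac\ell8\big(\tilde m(\ell)-4\gamma\big)^2\le-e_{\ell^*} .
\]
In both cases $\Delta=\frac12(-e_{\ell^*}-\Gamma)$ is positive.

For small $p$ and $\eps$, (\ref{trial}) gives $F^*-4\eps\ge\Gamma+\Delta$, so every low-lying configuration has $F(x)\ge\Gamma+\Delta$. By (\ref{F}), $2\Delta\le\|x\|\le1$. Recall that $L$ counts the $x_\mu>\Delta/2$ and that all $x_\mu\le1$. By (\ref{clt}),
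\[
\Delta\|x\|^2\le p\sum_\mu x_\mu^3\le\frac\Delta2\|x\|^2+pL ,
\qquad\text{while}\qquad pL\,\frac{\Delta^2}4\le\|x\|^2 .
\]
Hence $2\Delta^3\le pL\le4/\Delta^2$. For $k=3,6$ the sum $p\sum_\mu x_\mu^k$ then lies between $2\Delta^3(\Delta/2)^k$ and $1$, which bounds $p\hat L$ on both sides.

To control the activity, and to see where the value $\frac14$ comes from, note that $4\gamma(|s|-\gamma)_+=s^2-{\rm dist}(s,\{0,\pm2\gamma\})^2$. As $S$ is symmetric,
\begin{equation}\label{dist}
8\gamma\,F(x)=(1-4\gamma)\|x\|^2-\av\,{\rm dist}\big(S,\{0,\pm2\gamma\}\big)^2 .
\end{equation}
In particular $F\le0$ at $\gamma=\frac14$. Our low-lying configuration has $G\ge F^*-2\eps\ge\Delta+2\eps$. Replacing $\tilde g$ by $-\frac14$ in (\ref{gain}) lowers $G$ by at most $\bar v/2$, and replacing it by $+\frac14$ lowers $G$ by at most $(1-\bar v)/2$. By (\ref{key}) at these two fields, the new values are at most $2\eps$. So $2\Delta\le\bar v\le1-2\Delta$, and (a) is proved.

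At $\gamma=\frac14$, (\ref{dist}) forces $S$ to take nearly three values only. For small $p$ its conditional law is nearly infinitely divisible, and the two constraints are compatible only if $S$ is nearly zero. Precisely (Supplemental Material, Section III.A), for $0\le x_\mu\le1$ and $\|x\|\le2$,
\begin{equation}\label{edge}
p\to0,\quad\gamma\to\tfrac14,\quad\liminf F(x)\ge0\qquad\Longrightarrow\qquad\|x\|\to0 .
\end{equation}
Since $F$ is nonincreasing in $\gamma$, a low-lying configuration at any $\gamma\ge\frac14$ has $F(x)\ge-4\eps$ also at $\gamma=\frac14$. As $p\,\#\{\mu:\tilde m_\mu>\eta\}\le4\|x\|^2/\eta^2$, this proves (c) for strong fields. At vanishing field it is the Gaussian input that wins, which gives the other half of (c) (Supplemental Material, Section III.B).

Statement (b) follows by combining (\ref{edge}) with (\ref{local}). Suppose that $\frac14-\gamma$, $\eps$ and $\|x\|$ are at most $\delta$, with $x$ low-lying, and choose $A=\{\mu:x_\mu>\frac14\}$. Then $p|A|\le16\delta^2$ and $1-\Lambda p|A|\le\tilde m_A\le1$. For small $\delta$ this gives $|y_\mu|\le\frac14$ for all $\mu$, and hence $\|y\|\le\|x\|\le\delta$. As $\delta\to0$ we have $d\to\frac14$, so the bracket in (\ref{local}) is at least $\frac12-\frac{27}{64}-o(1)$. Fix $\delta$ so that it is at least $\frac1{16}$. By (\ref{edge}) there is $\gamma_1\in(\frac14-\delta,\frac14)$ such that all low-lying configurations do have $\|x\|\le\delta$ when $\gamma_1<\gamma<\frac14$ and $p,\eps$ are small. For such a $\gamma$, (\ref{low}), (\ref{local}) and (\ref{trial}) give
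\begin{equation}
e_A+\frac{\|y\|^2}{16}\le-F^*+4\eps\le e_{\ell^*}+o(1)\qquad(p,\eps\to0).
\end{equation}
Every limit point $\ell$ of the bounded quantity $p|A|$ thus has $e_\ell\le e_{\ell^*}$, so $p|A|\to\ell^*$. It follows that $\|y\|\to0$, $\tilde m_A\to4\gamma$ and $F^*\to-e_{\ell^*}$. Together with (\ref{low}) this is (b).

The gradual dependence of the visible layer on the active set, found in \cite{TM} with real replicas, can be read from the same random walk. Take $x=2\gamma\ind_A$ and $x'=2\gamma\ind_{A'}$, where $A$ and $A'$ have $\ell/p$ elements, of which $(\ell-\delta\ell)/p$ are shared. As $N\to\infty$ and then $p\to0$, the optimal visible configurations differ on a fraction $2q(\ell)-2\av Q^2$ of the sites, where $Q=\pr(W_{\lambda\ell}>0\,|\,\lambda,W_{\lambda(\ell-\delta\ell)})$. Since $Q$ is a martingale in $\ell-\delta\ell$, this fraction is nondecreasing in $\delta\ell$. It starts from $0$ and, for $\lambda=1$, ends at $2q(1-q)$.

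Several lines of earlier work meet in this argument. The ensemble, the scalings and the phase itself are due to Tubiana and Monasson \cite{TM}. At $\alpha=0$ their Eq.~(2) is $-p(F+\tilde g_+)$ evaluated on equal magnetizations. A further stability analysis in Tubiana's thesis is known to us only through the review \cite{DF}, and we claim no priority for the formulas (\ref{el}) and (\ref{lstar}). We know of no earlier rigorous proof of the phase. Mixtures of patterns in the Hopfield model go back to Amit, Gutfreund and Sompolinsky \cite{AGS} and were studied rigorously by Gayrard \cite{Gayrard}; parallel retrieval of diluted patterns was found by Agliari {\em et al.} \cite{Agliari}. The closest precedent for our strategy is the work of Bovier and Gayrard \cite{BG}, who compare the random functional of the overlaps with its mean by chaining, at small $\alpha$. The steps in (\ref{chain}) are the classical symmetrization and contraction arguments \cite{LT,MZ}, and letting an $L_1$ penalty absorb an empirical process is a standard idea in the theory of the Lasso \cite{vdG}. What we add is that the threshold supplies such a penalty, which lifts the restriction on $\alpha$, and the analysis of $F$. Recently Ali {\em et al.} \cite{Ali} obtained the exact free energy of the Hopfield model at every load. Their Parisi-type formula concerns linear hidden units and undiluted patterns, for which retaining a single pattern is optimal.

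Some questions are left open. We expect (b) to hold for all $0<\gamma<\frac14$, but have proved it only above a non-explicit $\gamma_1$. The range of (a) includes both fields used in \cite{TM}, but our constants are too crude for the moderate threshold $\tilde\theta=1.5$ of their numerical comparison. Finally, (c) shows that compositionality is lost without describing the states that replace it. An exact treatment at finite threshold may be within reach of the methods of \cite{Ali}.

\clearpage
\setcounter{secnumdepth}{2}
\begin{center}
{\LARGE Supplemental Material}
\end{center}

\section{Ground states and low-temperature samples}

Let $I_\mu=\sum_iw_{i\mu}v_i$. Given $\bf v$, the energy is minimal at $h_\mu({\bf v})=(I_\mu-\theta)_+$, and for ${\bf h}({\bf v})+{\bf k}\ge0$,
\begin{equation}\label{excess}
E[{\bf v},{\bf h}({\bf v})+{\bf k}]-E[{\bf v},{\bf h}({\bf v})]=\sum_\mu\Big(\frac{k_\mu^2}2+k_\mu(\theta-I_\mu)_+\Big)\ge\sum_\mu\frac{k_\mu^2}2 .
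\end{equation}

\subsection{Size of the activations}

By Hoeffding's inequality and a union bound, w.h.p.\ no column of $\xi$ has more than $(1+\eps)pN/2$ entries equal to $+1$. Then $h_\mu({\bf v})\le(1+\eps)p\sqrt N/2$ for all $\mu$ and $\bf v$, so ground states are low-lying. At temperature $T$ and given $\bf v$, the unit $h_\mu$ is a Gaussian of mean $I_\mu-\theta$ and variance $T$, conditioned to be positive. Thus $h_\mu-h_\mu({\bf v})$ is stochastically smaller than $\sqrt T|Z|$, and w.h.p.\ it is below $N^{1/4}$ for all $\mu$. This gives $x_\mu\le\frac12+\eps$.

\subsection{Energy of a Gibbs sample}

For fixed $\bf v$ and signs $s_\mu$, the sum $\sum_{i,\mu}v_is_\mu\xi_{i\mu}$ has independent centred terms bounded by $1$, and variance at most $pNM$. By Bernstein's inequality it exceeds $2\sqrt{pNM(N+M)}$ with probability at most $e^{-(2-o(1))(N+M)}$. A union bound over the $2^{N+M}$ choices shows that w.h.p.\ $\sum_\mu|I_\mu|\le2\sqrt{pM(N+M)}$ for all $\bf v$.

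Let $T=\tau p$ with $\tau\le1$, and ${\cal Z}(T)=\sum_{\bf v}\int_{{\bf h}\ge0}e^{-(E-\min E)/T}d{\bf h}$. By (\ref{excess}), ${\cal Z}(2T)\le2^N(4\pi T)^{M/2}$. Keeping only a ground state $\bf v$ and the box $0\le k_\mu\le\tau\sqrt p$ gives ${\cal Z}(T)\ge(\tau\sqrt p)^Me^{-CN}$, where $C$ depends only on $\alpha$ and $\tilde\theta$. By Markov's inequality, the Gibbs probability of $E>\min E+\eps pN$ is at most
\[
e^{-\eps N/2\tau}\,\frac{{\cal Z}(2T)}{{\cal Z}(T)}\le e^{-\eps N/2\tau}\,2^Ne^{CN}\Big(\frac{4\pi}\tau\Big)^{M/2}.
\]
This tends to $0$ for all $\tau\le\tau_0(\alpha,\tilde\theta,\eps)$. Gibbs samples are therefore w.h.p.\ low-lying.

\section{Poisson and Gaussian inputs}

The function $e^tP_k(t)$ is the modified Bessel function of order $k$. We use the standard facts \cite{AS}
\begin{equation}\label{bessel}
P_k'=\tfrac12(P_{k-1}+P_{k+1})-P_k,\qquad 2kP_k=t(P_{k-1}-P_{k+1}),\qquad P_0>P_1>0\quad(t>0),
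\end{equation}
and $P_k(t)=(2\pi t)^{-1/2}(1+O(1/t))$ as $t\to\infty$. They imply
\[
P_0'=P_1-P_0,\qquad t\,(P_0+P_1)'=-P_1,\qquad \av|W_t|=t\,(P_0+P_1).
\]
The last relation gives the equality in (\ref{pg}). The sum $P_0+P_1$ is the function that appears in Kanter's concentration bound \cite{MR}.

\subsection{Optimal index $\ell^*$}

Put $\pi_k=\av[\lambda P_k(\lambda\ell)]$. Then $\tilde m=\pi_0+\pi_1$, $\ell\,\tilde m'=-\pi_1$ and $q'=(\pi_0-\pi_1)/2$, so
\[
\frac{de_\ell}{d\ell}=\frac18\,(\pi_0-\pi_1)\,\big(4\gamma-\tilde m(\ell)\big).
\]
Here $\pi_0>\pi_1$, and $\tilde m$ decreases strictly from $1$ to $0$. This proves the assertion made at (\ref{lstar}).

\subsection{Comparison with the Gaussian}

Both variables in (\ref{pg}) are centred, so it is enough to show that $u(t)=\av|W_t-\frac12|$ exceeds $w(t)=\av|\sqrt tZ-\frac12|$. With $\varphi$ the Gaussian density and $b=1/(2\sqrt t)$,
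\[
u=t(P_0+P_1)+\frac{P_0}2,\qquad u'=\frac{P_0+P_1}2,\qquad
w=\frac{\varphi(b)}b+\int_0^b\varphi,\qquad w'=2b\,\varphi(b).
\]
Both functions tend to $\frac12$ as $t\to0$, and both equal $\sqrt{2t/\pi}+o(1)$ as $t\to\infty$. If $u-w$ were not everywhere positive, it would therefore attain a nonpositive minimum at some $t\in(0,\infty)$, where $u'=w'$.

This cannot happen for $t\le\frac18$, that is for $b\ge\sqrt2$, because there
\[
u'\ge\frac{e^{-t}}2\ge\frac7{16}>\frac2{e\sqrt\pi}\ge w' .
\]
For $t>\frac18$ consider the operator ${\cal D}f=tf''+(1+2t)f'-f$. From $tu''=-P_1/2$ and $tw''=(b^3-b)\varphi(b)$ we find
\[
{\cal D}u=0,\qquad {\cal D}w=(b+b^3)\varphi(b)-\int_0^b\varphi=\int_0^bz^2(2-z^2)\varphi(z)\,dz>0 .
\]
But ${\cal D}(u-w)\ge0$ at a nonpositive minimum. This contradiction proves (\ref{pg}).

\section{Edges of the compositional phase}

We consider sequences with $p\to0$, $0\le x_\mu\le1$ and $\|x\|\le2$. Passing to a subsequence, we may assume that $\|x\|\to\sigma$.

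\subsection{Strong fields}

Under the assumptions of (\ref{edge}), Eq.~(\ref{dist}) gives $\av\,{\rm dist}(S,\{0,\pm\frac12\})^2\to0$. Along a subsequence the same holds conditionally on almost every $\lambda$; fix such a $\lambda>0$. Then $S$ has bounded fourth moment, so a further subsequence converges to a law of variance $\lambda\sigma^2$ carried by $\{0,\pm\frac12\}$. The terms of $S$ are independent, and each is nonzero with probability at most $p\Lambda\to0$. By Khintchine's theorem \cite{Feller}, any limit law of sums of independent, uniformly negligible terms is infinitely divisible. For every $n$ our limit is thus the law of a sum of $n$ i.i.d.\ variables. Each is confined to an interval of length $1/n$, so the total variance is at most $1/n$. Hence $\sigma=0$, which proves (\ref{edge}).

\subsection{Weak fields}

Suppose that $p,\gamma,\eps\to0$, that $F(x)\ge F^*-4\eps$, and that more than $\eta/p$ coordinates have $x_\mu>\eta/2$. We derive a contradiction; by (\ref{low}) this completes the proof of (c).

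The function $\chi(z)=z^2/2-1+\cos z$ is positive and increasing for $z>0$. Given $\lambda$, the characteristic function $\psi$ of $S$ obeys, for $\omega>0$,
\[
-\log\psi(\omega)=(1+O(p))\,\lambda p\sum_\mu(1-\cos\omega x_\mu)
\le(1+O(p))\,\lambda\Big[\frac{\omega^2\|x\|^2}2-\eta\,\chi\Big(\frac{\omega\eta}2\Big)\Big].
\]
Hence $\liminf\psi(\omega)>e^{-\lambda\sigma^2\omega^2/2}$ whenever $\lambda>0$. In the formula $\av[\,|S|\mid\lambda]=\frac2\pi\int_0^\infty(1-\psi(\omega))\,\omega^{-2}d\omega$ the integrand is at most $\min(2\Lambda,2/\omega^2)$. Fatou's lemma then gives $\limsup\av|S|<\av|\sigma\sqrt\lambda Z|$. As $F(x)\le\frac12\av|S|-\frac12\|x\|^2$, we obtain $\limsup F(x)<\Gamma_0$, where $\Gamma_0$ is the value of $\Gamma$ at $\gamma=0$.

On the other hand $F^*\ge\Gamma\ge\Gamma_0-\gamma$ for every $p$, by the central limit theorem applied to a large number of equal small coordinates. So $\liminf F(x)\ge\Gamma_0$, a contradiction.

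\end{document}
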